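# A Dichotomy for Tame, Strongly Non-Zeno Dynamics in the Hybrid Temporal Situation Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid temporal situation calculus, one state evolution axiom governs arbitrarily many objects. We ask which laws of evolution can be used in this way without losing decidability. We consider bounded action theories in which every object is a copy of one hybrid automaton $H$. The copies interact only through finitely many observations and through rational difference constraints on time points. We assume that $H$ has deterministic flows, is definable in an o-minimal structure, and is strongly non-Zeno. Its dimension is arbitrary, its flows may be nonlinear, and its jumps may be nondeterministic and need not reset anything.

We prove a dichotomy. If $H$ is timed bisimilar to a timed automaton with updates and silent transitions, then first-order $\mu$-calculus verification is decidable in elementary time. For every other such $H$, planning against an adversary is undecidable. Examples show that neither the adversary nor o-minimality can be dropped.

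## 1 Introduction

Reiter (2001) represents time in the situation calculus (SC) by stamping actions with real numbers. Batusov, De Giacomo, and Soutchanski (2018) add *state evolution axioms*, which let fluents change continuously between actions. The result is a relational form of hybrid automata, where a single axiom says how every queue drains or how every ball falls. They close by proposing bounded action theories (De Giacomo, Lespérance, and Patrizi 2016) as a route to decidable verification.

Boundedness controls the relational part of such a theory. For the continuous part, the literature offers a list of cases. Clocks are decidable (Alur and Dill 1994). Decidability is lost if one adds a stopwatch (Henzinger et al. 1998), irrational constants (Miller 2000), or sums of clocks (Bérard and Dufourd 2000). O-minimal hybrid systems allow very rich flows (Lafferriere, Pappas, and Sastry 2000), but each of their jumps must reset every variable, whereas an action in SC leaves unaffected objects alone. No such list tells us whether some other law is safe to put in a state evolution axiom.

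In this paper we answer that question for a broad class of laws. Fix a hybrid automaton $H$ with deterministic flows. Assume that it is *tame*, that is, o-minimally definable, and *strongly non-Zeno*, that is, limited to a bounded number of jumps per time unit. A theory over $H$ may start and discard copies of $H$, make them jump, and read finitely many observations. It may also choose time points and compare them up to rational offsets. We show that adversarial planning in bounded theories over $H$ is decidable **if and only if $H$ is timed bisimilar to a timed automaton**, where timed automata may have clock updates and silent transitions. In that case the whole first-order $\mu$-calculus is decidable as well.

The decidable half combines known techniques. Our contribution is the converse, which must construct clocks from the bare assumption of decidability. It has two parts. The first applies to any real-time system: if some non-Zeno game on its copies has finite but unbounded winning times, then those times can serve as counters. The second shows that a tame, strongly non-Zeno law with no such game is a timed automaton up to bisimilarity.

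Section 2 gives background. Section 3 defines the theories, states the dichotomy, and proves its decidable half. Section 4 gives examples. Sections 5 and 6 contain the two parts of the converse, with one proof deferred to the Appendix. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Background

### 2.1 Situation Calculus

We use the notation of Reiter (2001). The initial situation is $S_0$, and $do(\alpha,s)$ results from performing $\alpha$ in $s$. Precondition axioms define $Poss$, and successor state axioms (SSAs) give the values of fluents in $do(\alpha,s)$. Each action has a time argument, which becomes $start(do(\alpha,s))$.

In the temporal theories of Batusov, De Giacomo, and Soutchanski (2018), a continuous quantity is a fluent $f(\bar x,t,s)$. Its state evolution axiom (SEA) gives its value at each time $t$ within $s$. Its value at $start(s)$ is an ordinary fluent $f_{init}(\bar x,s)$ with its own SSA.

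### 2.2 Hybrid Systems

A *law* $H$ consists of:

- a set $X\subseteq\mathbb R^d$ of states, including a state $\mathit{off}$;
- a flow $\varphi:X\times\mathbb R_{\ge0}\to X$ with $\varphi(p,0)=p$ and $\varphi(\varphi(p,t),t')=\varphi(p,t+t')$;
- a jump relation $\to_a\ \subseteq X\times X$ for each label $a$ in a finite set $L$;
- a map $obs$ from $X$ to a finite set of observations.

The state $\mathit{off}$ has an observation of its own and is fixed by the flow. No jump leads to it, and no other state flows into it. A *run* is a finite sequence of delays and jumps starting from $\mathit{off}$. We write $Reach$ for the set of states in which runs end.

A basic hybrid automaton with a finite observation map is a law. Its discrete state is one coordinate, and a jump $on$ leads from $\mathit{off}$ to its initial states. A trajectory that violates an invariant enters an observable sink, which preconditions can forbid. Finitely many laws can be merged into one by sharing $\mathit{off}$.

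Two laws are *timed bisimilar* if some relation between their states contains $(\mathit{off},\mathit{off})$, preserves observations, is preserved by equal delays, and matches $a$-jumps in both directions.

A law is *strongly non-Zeno* if, for some $K$, no run has more than $K$ jumps in a closed time interval of length 1 (cf. Asarin et al. 1998). Imposing a minimum dwell time gives any law this property.

A law is *tame* if $X$, the jumps, the fibres of $obs$, and the restriction of $\varphi$ to $X\times[0,1]$ are definable in one o-minimal expansion of the real field. O-minimality means that every definable subset of $\mathbb R$ is a finite union of points and intervals. Tame laws include those built from polynomials, exponentials and restricted analytic functions (van den Dries and Miller 1994). In particular, they include linear differential equations with constant coefficients and semialgebraic guards and resets. We use three facts from van den Dries (1998, Chapters 3 and 4).

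- **(O1)** For a definable real function on an interval, finitely many points split the domain into intervals on which the function is continuous and either constant or strictly monotone.
- **(O2)** In a definable family of subsets of $\mathbb R$, the finite members have bounded size.
- **(O3)** If $k<n$, a definable map from a subset of $\mathbb R^k$ to $\mathbb R^n$ has an image with empty interior.

A *difference constraint* has the form $u-v<r$, where $r$ is rational and each of $u,v$ is a variable or $0$. A set defined by a Boolean combination of such constraints is *regional*.

A *timed automaton* is a law whose states other than $\mathit{off}$ are tuples $(q,z,\bar x)$. Here $q$ is one of finitely many locations, $z\in[0,1)$, and $\bar x$ is a tuple of bounded nonnegative clocks. We require the following.

1. The clocks $z,\bar x$ grow at rate 1.
2. When $z$ reaches 1, a silent *tick* maps the tuple deterministically to a state with $z=0$. Jumps also lead to states with $z=0$.
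3. For fixed locations, the set of states and the fibres of $obs$ are regional. So are the ticks and jumps, viewed as relations between old and new clock values.

These are timed automata with bounded clocks, updates (Bouyer et al. 2004) and silent transitions (Bérard et al. 1998). An ordinary timed automaton takes this form once its locations record which clocks have exceeded the largest constant.

## 3 Action Theories over a Law

### 3.1 Bounded Theories

A *theory over* $H$ has a countably infinite object domain, finitely many constants with unique names, and finitely many relational fluents over objects. Each object has a state $st(o,t,s)\in X$, governed by the SEA

$$st(o,t,s)=y\ \leftrightarrow\ y=\varphi\big(st_{init}(o,s),\ \max(0,t-start(s))\big).$$

Each object also has a fluent $mark(o,s)$, whose value is a time point or $\bot$. Marks serve as alarm clocks.

There are finitely many action types. A *plain* action has the form $A(\bar o,u,t)$, where $u$ is a time point and $t$ is the time of occurrence. A *jump* action has the form $A(\bar o,y,u,t)$, where $y\in X$, and its type carries a label $a$.

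A formula is *qualitative* if it is built with connectives and object quantifiers from these atoms:

- relational fluents at $s$, and equalities between objects;
- $obs(st(o,t,s))=\lambda$, for an observation $\lambda$;
- $\theta-\theta'<r$, where $r$ is rational and $\theta,\theta'$ are among $t$, $u$, $start(s)$ and the marks. This atom is false if one of its terms is $\bot$.

The precondition axioms have the forms

$$Poss(A(\bar o,u,t),s)\leftrightarrow start(s)\le t\wedge\pi_A,$$
$$Poss(A(\bar o,y,u,t),s)\leftrightarrow start(s)\le t\wedge\pi_A\wedge st(o_1,t,s)\to_a y,$$

with $\pi_A$ qualitative.

For each action type, the SSAs define the new relational fluents by qualitative formulas. Qualitative formulas also decide, for each $o$, whether its mark becomes $u$, becomes $\bot$, or persists. Likewise they decide whether $st_{init}(o)$ becomes $\mathit{off}$ or takes the current value $st(o,t,s)$. The exception is the object $o_1$ of a jump action, whose new state is $y$.

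Initially, $start(S_0)=0$, the relational fluents are given by a finite complete database, and all objects are off and unmarked.

An object is *active* if it occurs in a true fluent tuple, has a mark, or is not off. A theory is *$b$-bounded* if the following holds in every executable situation $s$. At most $b$ objects are active, and all marks and all arguments $u,t$ of possible actions lie within $b$ of $start(s)$.

### 3.2 The Dichotomy

Properties are written in the first-order $\mu$-calculus (Calvanese et al. 2018), interpreted over executable situations. Its atoms are the qualitative atoms without $u$, read at $t=start(s)$. It has connectives, object quantifiers, the next-situation modalities $\langle-\rangle$ and $[-]$, and fixpoints.

*Verification over $H$* asks, given $b$, a $b$-bounded theory over $H$ and a closed formula, whether the formula holds at $S_0$. The law is fixed and is not part of the input. *Adversarial planning* is the special case

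$$\mu Z.\ Goal\vee(Turn\wedge\langle-\rangle Z)\vee(\neg Turn\wedge[-]Z),$$

where $Goal$ and $Turn$ are fluents without object arguments. It asks whether an agent can force the goal in a turn-based game. *Plan existence* is the case $\mu Z.\,Goal\vee\langle-\rangle Z$.

**Theorem 1.** *Let $H$ be a tame, strongly non-Zeno law.*

*(a) If $H$ is timed bisimilar to a timed automaton, then verification over $H$ is decidable in elementary time.*

*(b) Otherwise, the halting problem many-one reduces to adversarial planning over $H$. This holds even for theories that only ever use a fixed number of objects, depending on $H$.*

*Proof.* Part (b) follows from Theorems 2 and 3 below. We prove (a).

The *snapshot* of a situation consists of its start time, its relational fluents, and the values of $st_{init}$ and $mark$. Replacing $H$ by a bisimilar law gives a bisimilar system of snapshots, because a theory sees states only through observations and single jumps. So assume that $H$ is a timed automaton. Represent each clock value $x$ by the time point $start(s)-x$. Let $m$ be a common denominator of the constants in $H$, the theory and the formula.

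Let $G$ consist of the pairs formed by a permutation of the objects that fixes the constants and an increasing bijection $g$ of $\mathbb R$ with $g(t+1/m)=g(t)+1/m$. Such a $g$ preserves all constraints between time points with constants in $\frac1m\mathbb Z$. Hence $G$ preserves ticks, flows, jumps and qualitative formulas. It therefore preserves the successor relation on snapshots.

Extend each snapshot by an assignment to the object variables of the formula. Two extended snapshots lie in the same $G$-orbit exactly when they agree, up to renaming objects, on their discrete data and on all these constraints. Indeed, a suitable $g$ is obtained by linear interpolation modulo $1/m$. By boundedness, the number of orbits is finite and elementary in the input.

Whether one orbit has a successor in another is a question of linear real arithmetic. This is because each object ticks at most $b+1$ times between actions, and object quantifiers need only boundedly many inactive objects.

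Finally, rename bound variables apart and read $\exists o$ as a modality that reassigns $o$. The formula becomes a propositional $\mu$-calculus formula. Orbit equivalence is a bisimulation for all its modalities, so we can evaluate it on the finite quotient. ∎

## 4 Examples

For a timed automaton, consider the runs with given labels and a given final observation, within a bounded horizon. Their time stamps form a regional set, because this set is invariant under the maps $g$ above that fix 0. Timed bisimilarity preserves this set, which gives a quick way to apply Theorem 1(b).

**A traffic lane.** In the example of Batusov, De Giacomo, and Soutchanski (2018), a lane holds 100 cars at a red light. It drains at rate 10 under the left arrow and then at rate 20 under green. Let switches be at least one time unit apart, and observe only whether the lane is empty. With switches at $t_1,t_2$, the lane empties at the time $t$ satisfying $2t-t_1-t_2=10$, for $(t_1,t_2,t)$ near $(2,4,8)$. This boundary is not regional. Adversarial planning over such lanes is therefore undecidable, even though no car passes from one lane to another.

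**An oscillator.** Let $\dot x=-2\pi y$ and $\dot y=2\pi x$. The jump $on$ selects any nonzero point. Later jumps, at least one time unit apart, scale the point by any positive factor. Observe the signs of $x$ and $y$. Only the angle matters, and it is a clock running modulo 1. Verification is decidable.

**A battery.** The jump $on$ selects a hidden charge $c\ge0$, which falls at rate 1 until it reaches 0. A single jump $use$ is possible while $c>0$. Every finite plan can select charges that never run out, so plan existence is the same as for an inexhaustible battery. It is decidable by Theorem 1(a).

In a timed automaton, however, a jump that is enabled after each of the delays $0,1,\dots,N$ is enabled after every integer delay, once $N$ exceeds the number of orbits. The battery has no such $N$, so adversarial planning is undecidable. Thus Theorem 1(b) would be false for plan existence.

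**A law that is not tame.** Let an object accept one jump within a time unit of $on$, and then display whether the delay was rational. This law is not bisimilar to a timed automaton. Yet verification is decidable. In the proof of Theorem 1(a), also record which differences of time points are rational. There are infinitely many cosets of $\mathbb Q$ and each is dense, so a time point chosen in one snapshot can be matched in any snapshot with the same record. The records again form a finite computable quotient. Thus tameness cannot be dropped.

## 5 Deadlines

It is convenient to describe theories as two-player *programs*. A program has a finite control graph and finitely many registers. *State registers* hold states of $H$ and are initially off. *Time registers* hold time points and are initially equal to the current time, $now$. The players are Min and Max, and there are four kinds of instruction.

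1. A specified player makes a *choice*. The player picks one of finitely many next instructions, or a value in $now+[r,r']$ for a time register, or an $a$-successor for a state register. The player may resign instead, so a move is always available.
2. The program switches a state register off, sets a time register to $\theta+r$, or branches on an observation or on a constraint $\theta-\theta'<r$. Here $\theta,\theta'$ are time registers or $now$.
3. The program waits until $\theta$, if $\theta>now$. All state registers follow the flow.
4. The program stops and names a winner.

All constants are rational, and only waiting takes time. Time registers must stay within a bounded distance of $now$, so we tacitly refresh those that are not in use.

A program translates directly into a bounded theory over $H$. Use one constant per register and one propositional fluent per instruction, and let $Turn$ say who chooses. Whether a given player can force a win is then an instance of adversarial planning.

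A program is *non-Zeno* if time diverges along every infinite play. A *configuration* $\gamma$ consists of an instruction, the register values and the time $now(\gamma)$. Its *deadline* is

$$dl(\gamma)=\min\{T\in\mathbb Z:\ \text{from }\gamma\text{, Min can force a win by time }T\},$$

or $\infty$ if there is no such $T$. We call $H$ *prompt* if every non-Zeno program over $H$ has a bound $N$ such that each reachable configuration satisfies

$$dl(\gamma)<\infty\ \Longrightarrow\ dl(\gamma)\le now(\gamma)+N.$$

The battery is not prompt. Let Min wait any whole number of time units and then require Max to perform $use$ or resign. A charge $c$ selected at time 0 gives the deadline $\lceil c\rceil$.

**Theorem 2.** *If a law $H$ is not prompt, then the halting problem many-one reduces to adversarial planning over $H$, using a fixed number of objects. The law need not be tame or strongly non-Zeno.*

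*Proof.* See the Appendix. ∎

The idea is to store a counter as the difference between two deadlines, and to compare deadlines by racing the two games against each other. Two obstacles arise. First, an object cannot be paused while another is being prepared, and preparation may take arbitrarily long. We therefore place all deadlines near one distant time and schedule the preparations backwards from it. Second, winning a race does not certify that a deadline is finite. We therefore prove soundness by playing winning strategies against each other around a cycle.

## 6 Recovering a Timed Automaton

**Theorem 3.** *Every tame, strongly non-Zeno, prompt law is timed bisimilar to a timed automaton.*

Throughout this section, $H$ is such a law.

### 6.1 Testable Relations

All real arguments below range over bounded intervals with rational endpoints. A relation $C(p,\bar x)$, with $p\in Reach$, is *testable* if some loop-free program has the following property. When it starts with $p$ in one state register, the others off, and $now+\bar x$ in its input time registers, Min can force a win exactly when $C(p,\bar x)$ holds. A testable relation is *pure* if it has no argument $p$. A total bounded function is testable if its graph is.

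Testable relations include the difference constraints, and they are closed under Boolean operations and bounded real quantifiers. Negation swaps the players, since games of bounded length are determined. For the other operations, a player chooses a subformula or a time point. These choices take no time, and each play runs only one test, so $p$ is never needed twice.

Tests can also be *postponed*. If $C(\bar x)$ is pure, then so is $C(\bar x-t)$ as a relation in $\bar x$ and $t\in[0,1]$: wait for time $t$ and run the test.

By backward induction on its program, every testable relation is the restriction to $Reach$ of a definable relation. In particular, pure relations are definable. We do not assume that $Reach$ is definable.

**Lemma 1.** *Let $E(\bar w,x,x')$ be pure. There is an $N$ such that, for all $\bar w$, every finite distance in the directed graph $E(\bar w,\cdot,\cdot)$ is at most $N$.*

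*Proof.* Consider a program that first lets Min choose $\bar w,x,y$ and then repeats the following. If $x=y$, Min wins. Otherwise Min chooses $x'$. Max may challenge, in which case the test for $E(\bar w,x,x')$ decides the game. If Max accepts, the program sets $x:=x'$, waits one unit, and adds 1 to all time registers.

This program is non-Zeno. If there is a path from $x$ to $y$, the deadline after the initial choices is finite. By promptness, Min can then win within a uniform time $N$. Against an opponent who challenges and refutes exactly the false edges, this produces a path of length at most $N$. ∎

Call a testable function $f(w,x)$ *flat* if there is an $m$ such that, for every value of the remaining arguments $w$, the set

$$V_w=\{f(w,x):\ f(w,x)-x\notin\tfrac1m\mathbb Z\}$$

is finite.

**Lemma 2.** *Every pure function is flat.*

*Proof.* Fix $w$ and write $f$ for $f(w,\cdot)$. Apply (O1) to $f$ and to $f-\mathrm{id}$. On each resulting open interval $I$, the function $f$ is continuous, and either $f$ is constant, or $f-\mathrm{id}$ is constant, or both are strictly monotone.

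*They cannot both be strictly monotone.* Consider the graph with parameters $w,w',t,\alpha,\beta$ that has an edge from $x$ to $x'$ when

$$x,\ x-t,\ x'\in(\alpha,\beta)\quad\text{and}\quad f(w,x')=t+f(w'-t,\,x-t).$$

This relation is pure, by postponement. Take $(\alpha,\beta)=I$ and $w'=w+t$. Each $x$ then has at most one successor, namely $x'=f^{-1}(t+f(x-t))$, and

$$f(x')-f(x)=(f-\mathrm{id})(x-t)-(f-\mathrm{id})(x).$$

For $t>0$, the right side is nonzero and has a fixed sign, so paths are strictly monotone. For each $x_0\in I$, the map $(x,t)\mapsto x'$ is defined and continuous near $(x_0,0)$, and it is the identity at $t=0$. Small values of $t$ therefore give arbitrarily long paths. Each is the only path between its endpoints, which contradicts Lemma 1.

*If $f(x)=x+c$ on an interval $I$, then $c$ is rational.* Suppose not. Choose rationals $r<c<r'$ and a half-open interval $I'\subseteq I$ of length $r'-r$. Consider the pure graph with edges from $x$ to $f(x)-r$ and to $f(x)-r'$. For $x\in I'$, exactly one of these points lies in $I'$. The resulting map is an irrational rotation of $I'$, so infinitely many points are reachable from $x$. Out-degrees are at most 2, so distances are unbounded. This again contradicts Lemma 1.

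Now let $w$ vary. The set of all $c$ such that $f(w,x)=x+c$ on some interval, for some $w$, is definable. It consists of rationals, so it is finite. Let $m$ be a common denominator. Then $V_w$ contains only the values on constant pieces and at finitely many other points. ∎

**Lemma 3.** *Suppose that all testable functions are flat. For every testable $C(p,\bar x)$ there are a tuple $\bar g(p)$ of testable functions and a regional set $Z$ such that*

$$C(p,\bar x)\leftrightarrow Z(\bar g(p),\bar x).$$

*Moreover, $\bar g(p)=\bar g(p')$ if and only if $C(p,\cdot)=C(p',\cdot)$. For pure $C$, the same representation holds with constant $\bar g$, assuming only that pure functions are flat.*

*Proof.* Call a relation or function *derived* if it is obtained from $C$ and difference constraints by Boolean operations and bounded real quantifiers, keeping $p$ fixed. Derived objects are testable, are pure if $C$ is, and depend on $p$ only through $C(p,\cdot)$. We prove two claims by induction on $k$, writing $w=(p,x_1,\dots,x_{k-1})$.

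*(i) For each derived function $f(p,x_1,\dots,x_k)$, there is a finite set of terms such that $f$ equals one of them at every argument. The terms have the forms $x_i+r$ and $g(p)+r$, with $r$ rational and $g$ derived.*

For $k=0$, take $g=f$. For $k>0$, the sets $V_w$ are finite by flatness and have bounded size by (O2). Listing their elements in increasing order, padded with zeros, gives finitely many derived functions of $w$. The induction hypothesis applies to these. Every remaining value of $f$ is $x_k+r$, for one of finitely many $r\in\frac1m\mathbb Z$.

*(ii) Each derived relation $D(p,x_1,\dots,x_k)$ has the form $Z(\bar g(p),\bar x)$, with $\bar g$ derived and $Z$ regional.*

For $k=0$, use the indicator function of $D$. For $k>0$, the sets $D(w,\cdot)$ have boundedly many boundary points by (O2). List these, together with the endpoints of the range of $x_k$, as derived functions $f_1(w)\le\dots\le f_n(w)$, allowing repetitions.

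The relation $D$ is a Boolean combination of comparisons between $x_k$ and the $f_i(w)$, and of derived relations of $w$. The latter say which points $f_i(w)$ and which intervals between them belong to $D(w,\cdot)$. By (i), the comparison $x_k<f_i(w)$ is a finite disjunction of formulas $f_i(w)=\theta\wedge x_k<\theta$, and similarly for equality. Each $f_i(w)=\theta$ is a derived relation of $w$. Applying the induction hypothesis to all the relations of $w$ proves (ii).

Apply (ii) to $C$. The section $C(p,\cdot)$ determines $\bar g(p)$ because $\bar g$ is derived. Conversely, $\bar g(p)$ determines the section through $Z$. ∎

**Lemma 4.** *Every pure relation is regional.*

*Proof.* By Lemmas 2 and 3, it has the form $Z(\bar g,\bar x)$ with testable constants $\bar g$. For each such constant $g$, the function $t\mapsto t+g$ on $[0,1]$ is pure, by postponement. It is flat by Lemma 2, so $g$ is rational. ∎

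### 6.2 From States to Clocks

Let $K$ be the strong non-Zenoness bound. A player *drives* a state register for one time unit by choosing up to $K$ jumps, with their times, in that unit. Every state in $Reach$ can be obtained by driving for finitely many units, since idling in $\mathit{off}$ pads a run to integer duration.

**Lemma 5.** *If $C(p,\bar x)$ is testable, then $\{\bar x:\exists p\in Reach.\ C(p,\bar x)\}$ is regional.*

*Proof.* Consider a program that first lets Min choose $\bar x$. Min then repeatedly either runs the test for $C$, which ends the game, or drives the state register for one unit. In the second case, 1 is added to the registers holding $\bar x$.

The program is non-Zeno. If $\bar x$ belongs to the set, the deadline after choosing $\bar x$ is finite. Otherwise Min cannot force a win. By promptness, the loop can be cut after a fixed number of iterations without changing the winner. The set is therefore pure, and Lemma 4 applies. ∎

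**Lemma 6.** *Every testable function is flat.*

*Proof.* Let $f(w,x)$ be testable, where $w$, including $p$, has $k$ real coordinates. Put $n=k+1$ and

$$\Gamma=\{(x_1,y_1,\dots,x_n,y_n):\ \exists w.\ \textstyle\bigwedge_i f(w,x_i)=y_i\}.$$

By Lemma 5, $\Gamma$ is regional. Let its constants lie in $\frac1m\mathbb Z$. Since $f$ extends to a definable function, $\Gamma$ lies in a definable image of a subset of $\mathbb R^{k+n}$. As $k+n<2n$, it has empty interior by (O3).

Suppose that some $V_w$ is infinite for this $m$. Choose points $(x_i,y_i)$ on the graph of $f(w,\cdot)$ successively, so that $0,x_1,y_1,\dots,x_n,y_n$ are pairwise incongruent modulo $1/m$. This is possible because the ranges are bounded: earlier choices exclude only finitely many arguments and values, and hence only finitely many elements of $V_w$.

No constraint defining $\Gamma$ changes its truth value near the resulting tuple. So the tuple is an interior point of $\Gamma$, a contradiction. ∎

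Lemma 3 now applies to every testable relation. We use it to assign coordinates to bisimulation classes.

There is a *step* $p\xRightarrow{a,t}p'$ when $t\in[0,1)$ and $\varphi(p,t)\to_a p'$. There is also a step $p\xRightarrow{\tau,1}\varphi(p,1)$. The *profile* of $p$ is the map $t\mapsto obs(\varphi(p,t))$ on $[0,1)$.

Let $\approx_0$ relate all states in $Reach$. Let $p\approx_{j+1}p'$ hold when the profiles agree and each step of either state is matched by a step of the other. Matching steps must have the same label, the same duration and $\approx_j$-related targets. These equivalences decrease with $j$.

**Lemma 7.** *For each $j$ there is a tuple $\kappa_j$ of testable functions such that $\kappa_j(p)=\kappa_j(p')$ if and only if $p\approx_jp'$.*

*Proof.* Let $\kappa_0$ be empty. Given $\kappa_j$ and $e\in L\cup\{\tau\}$, define

$$S^j_e(p,t,\bar y)\ \leftrightarrow\ \exists p'.\ p\xRightarrow{e,t}p'\ \wedge\ \kappa_j(p')=\bar y-t.$$

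This relation is testable: check that $t$ is an allowed duration, wait for time $t$, let Min jump if $e\ne\tau$, and run the test for $\kappa_j$. The relations $t<1\wedge obs(\varphi(p,t))=\lambda$ are testable too.

Two states are $\approx_{j+1}$-related exactly when all these finitely many relations have the same sections at both states. Concatenate the tuples that Lemma 3 gives for them. ∎

**Lemma 8.** *There is a $J\ge1$ such that $\approx_J$ and $\approx_{J+1}$ coincide.*

*Proof.* Consider a program in which Min first drives two registers for any number of units. This can produce every pair $(p,p')$ of reachable states. The players then play rounds. In each round, Min does one of two things.

- Min waits for some $t\in[0,1)$ and stops, winning exactly when the observations differ.
- Min makes a step in one register. Max must make a step with the same label and duration in the other, or resign.

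By induction, Min can win within $j$ rounds exactly when $p\not\approx_jp'$.

The history of each register is a run. Hence at most $(K+1)N+1$ rounds fit into $N\ge1$ time units, and the program is non-Zeno. Let $N\ge1$ be an integer promptness bound for it, and put $J=(K+1)N+1$.

If $p\not\approx_{J+1}p'$, the deadline is finite, because each round lasts at most one unit. Min can then win within $N$ units, and so within $J$ rounds. Thus $p\not\approx_Jp'$. ∎

*Proof of Theorem 3.* Let $\kappa=\kappa_J$, with coordinates in $[-B,B]$ for an integer $B$. By Lemma 8, states with equal $\kappa$ have equal profiles, and their steps can be matched so that the targets have equal $\kappa$.

The automaton has one location. Besides $\mathit{off}$, its states are

$$\langle p,z\rangle=(z,\ B+z-\kappa(p)),\qquad p\in Reach\setminus\{\mathit{off}\},\ z\in[0,1),$$

where the arithmetic is coordinatewise. All coordinates are bounded and nonnegative, and they grow at rate 1 with $z$. Define the rest as follows.

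- The observation of $\langle p,z\rangle$ is $obs(\varphi(p,z))$.
- At $z=1$, the tick leads to $\langle\varphi(p,1),0\rangle$.
- There is a jump $\langle p,z\rangle\to_a\langle p',0\rangle$ whenever $p\xRightarrow{a,z}p'$.
- There is a jump $\mathit{off}\to_a\langle p',0\rangle$ whenever $\mathit{off}\to_ap'$ in $H$.

By the first paragraph, the observation, the tick and the set of $a$-successors of $\langle p,z\rangle$ do not depend on the representative $p$. Therefore the pairs $(\varphi(p,z),\langle p,z\rangle)$, together with $(\mathit{off},\mathit{off})$, form a timed bisimulation.

It remains to check regionality. By Lemma 5, the sets

$$\{(\bar c,z):\ \exists p\ne\mathit{off}.\ \kappa(p)=\bar c\wedge obs(\varphi(p,z))=\lambda\},$$
$$\{(\bar c,z,\bar y):\ \exists p\ne\mathit{off}.\ \kappa(p)=\bar c\wedge S^J_e(p,z,\bar y)\}$$

are regional. They describe the states and observations, and the jumps and ticks, respectively.

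The old clock values are $x_i=B+z-c_i$, and the new ones are $x_i'=B+z-y_i$. The reflection $v\mapsto z-v$ sends the points $0,z,c_i,y_i$ to $z,0,x_i-B,x_i'-B$. It therefore turns difference constraints on the former into difference constraints on the clocks. Jumps from $\mathit{off}$ are handled in the same way, with $p=\mathit{off}$ and $z=0$. ∎

If $H$ satisfies the hypothesis of Theorem 1(b), it is not prompt by Theorem 3, so Theorem 2 applies. This completes the proof of Theorem 1.

## 7 Comparison with Previous Approaches

Verification of bounded theories without time is due to De Giacomo, Lespérance, and Patrizi (2016) and Calvanese et al. (2018). Hofmann, Schupp, and Lakemeyer (2026) add clocks to finite-domain theories. They prove that reachability is decidable with clocks and undecidable with unrestricted arithmetic on time. Theorem 1(a) combines the object symmetry used in the first line of work with the regions of Alur and Dill (1994) used in the second. We claim no new technique for it.

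Henzinger et al. (1998), Miller (2000), Bérard and Dufourd (2000), and Bouyer et al. (2004) prove undecidability for particular extensions of timed automata. Their results concern plain reachability, so they are stronger than ours for those extensions. Theorem 1(b) needs an adversary, but it covers all tame, strongly non-Zeno laws at once, and its condition is exact. Our use of an irrational rotation in Lemma 2 is in the spirit of Miller's construction.

Bouyer, Brihaye, and Chevalier (2010) solve reachability games for o-minimal hybrid systems whose jumps reset all variables, provided the underlying theory is decidable. Our reduction uses only a fixed number of copies of $H$ and a coordinator built from clocks. It shows that, for strongly non-Zeno systems with deterministic flows, decidability survives this kind of composition only when the component is bisimilar to a timed automaton.

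Two earlier characterizations are close in spirit. Bojańczyk and Lasota (2012) give a Myhill–Nerode theorem for deterministic timed languages, in which invariance under automorphisms of time and orbit-finiteness are conditions to be checked. Here the corresponding properties are consequences of decidability. Zetzsche, Kuske, and Lohrey (2017) show that any nonregular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Theorem 2 is a real-time relative of that result, in a setting where the past cannot be reread and storage cannot be paused.

Racing two games is a form of the stage comparison technique (Moschovakis 1974). Letting an opponent challenge a claimed step is a standard device in undecidability proofs for games.

## 8 Conclusion

We have determined which tame, strongly non-Zeno laws admit decidable verification in bounded theories whose objects interact through observations and timing. They are exactly the laws that are timed bisimilar to timed automata. There is no intermediate case: either the full first-order $\mu$-calculus is elementary, or adversarial planning is already undecidable.

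Three questions remain open. We do not know whether strong non-Zenoness can be removed; it is invoked only in Lemmas 5 and 8. We have not treated differential inclusions, or continuous coupling between different objects. Finally, the battery shows that plan existence has a different boundary, which we have not characterized.

## Appendix: Proof of Theorem 2

### Preliminaries

Fix a non-Zeno program $P$, started at time 0, whose reachable configurations give arbitrarily large finite values of $dl(\gamma)-now(\gamma)$. We also count a partly completed wait as a configuration.

At a choice of Min, the deadline is the minimum of the successors' deadlines. At a choice of Max, it is their supremum. Waits and deterministic instructions preserve it. If the program has stopped at time $t$ with a win for Min, the deadline is $\lceil t\rceil$.

A finite supremum of integers is attained. So a choice with finite deadline $T$ always has a *neutral* move, which preserves $T$. A play of neutral moves cannot stop at or before time $T-1$.

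**Lemma 9.** *For each $n\ge1$ there are an integer $h(n)\ge1$ and a play of $P$ that arrives at time $h(n)$ with deadline $h(n)+n$.*

*Proof.* Take a reachable $\gamma$ with $n<dl(\gamma)-now(\gamma)<\infty$, and put $h(n)=dl(\gamma)-n$. Continue from $\gamma$ by neutral moves. The play cannot stop by time $h(n)$. Since $P$ is non-Zeno, it arrives at that time. ∎

### Derivation

Let $M$ be a deterministic two-counter machine, started with both counters zero. Its instructions are increments and conditional decrements with a zero branch. Halting of such machines is undecidable (Minsky 1967). We compute from $M$ a program, with players Prover and Refuter, in which Prover can force a win exactly when $M$ halts.

**I. The simulation.** The program has four *slots*. Each holds two *twin* instances of $P$, on separate registers. After initialization, three slots are *in service*, under the names $R,C_1,C_2$, and the fourth is spare. The deadline of a slot means that of its first instance. Counter $i$ is intended to be $dl(C_i)-dl(R)$.

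A scheduler runs the instances in parallel. It executes their instructions until each is waiting or has stopped. It then advances to the earliest wake-up time or the next integer, whichever comes first. Prover makes the choices of both Min and Max in every instance. A resignation inside an instance stops only that instance. Prover loses if an instance in service has stopped.

On arrival at an integer time, Prover may start both instances of the spare slot afresh, or may *install* that slot. An installation is accompanied by *claims* about two instances, of the form

$$dl(I)\le dl(I')+e,\qquad e\in\{-1,0,1\}.$$

An equation abbreviates two claims. The required claims are as follows.

- At every installation, the two new twins have equal deadlines.
- The first installed slot becomes $R$. The next two become $C_1$ and $C_2$, with the claims $dl(C_i)=dl(R)$.
- Each later installation performs one instruction of $M$, on some counter $i$. For an increment, the claim is $dl(\mathit{new})=dl(C_i)+1$.
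- For a conditional decrement, Prover selects the branch. The zero branch requires $dl(C_i)=dl(R)$ and $dl(\mathit{new})=dl(C_i)$. The other requires $dl(R)\le dl(C_i)-1$ and $dl(\mathit{new})=dl(C_i)-1$.

After the claims for an instruction, the new slot becomes $C_i$ and the old one becomes spare. In addition, immediately after each choice in an instance in service, Prover must claim that this instance and its twin have equal deadlines.

Refuter may challenge any claim when it is made. If the simulation reaches the halting instruction without a challenge, Prover wins.

**II. Races.** A challenge to $dl(I)\le dl(I')+e$ ends the simulation, and only $I$ and $I'$ continue. Prover plays Min in $I$ and Max in $I'$. Refuter takes the other two roles. Refuter also decides, at the outset, which instance is scheduled first whenever both have instructions at the same time.

Let $W$ and $W'$ be the times at which Min wins in $I$ and $I'$, rounded up to integers, or $\infty$ if Min does not win. Prover wins the race exactly when

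$$W<\infty\quad\text{and}\quad W\le W'+e.$$

If $W$ is finite, the finite control can settle this by time $W+1$.

Prover wins the race whenever the claim is true and both deadlines are finite. As Min, Prover ensures $W\le dl(I)$. As Max, Prover keeps the deadline of $I'$ from falling below its value at the challenge, which ensures $W'\ge dl(I')$. Refuter cannot stall, because $P$ is non-Zeno.

**III. If $M$ halts, Prover wins.** Suppose the correct simulation has $\ell$ installations. Let $v_j\ge0$ be the value represented by the $j$-th installed slot, with $v_1=v_2=v_3=0$. Set $t_\ell=-1$ and define, backwards,

$$n_j=v_j-t_j\ge1,\qquad s_j=t_j-h(n_j),\qquad t_{j-1}=s_j-1.$$

Choose an integer $T$ with $T+s_1\ge1$.

At time $T+s_j$, Prover starts the spare slot and follows, in both twins, the play that Lemma 9 gives for $n_j$. At time $T+t_j$, Prover installs the slot. Its deadline is $T+t_j+n_j=T+v_j$. In instances in service, Prover makes only neutral moves.

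All these deadlines are at least $T$, so no instance in service stops by the last installation, at time $T-1$. Every claim is true and concerns finite deadlines. By II, Prover wins whether or not Refuter challenges.

**IV. If Prover wins, $M$ halts.** Fix a winning strategy, and consider the play in which Refuter never challenges. This play is finite and reaches the halting instruction. Prover can win the race for each of its claims, under either scheduling order.

Cut the period of service of each instance at its choices, and call the pieces *nodes*. Within a node, the instance only waits and executes deterministic instructions. Each node therefore determines one continuation game of $P$, whose choices carry absolute time stamps.

Each claim relates two distinct nodes $\nu,\nu'$. Associate with it the inequality $D(\nu)\le D(\nu')+e$ in integer unknowns. We show that this finite system has a solution. By the shortest-path criterion for difference constraints, it suffices to show that every simple cycle has nonnegative weight.

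Let $\nu_1,\dots,\nu_n,\nu_{n+1}=\nu_1$ be such a cycle. Its $i$-th claim compares $\nu_i$ with $\nu_{i+1}$ and has offset $e_i$. Let $\sigma_i$ be a winning strategy for that race when the node with the smaller index in $\{1,\dots,n\}$ is scheduled first.

Play all $n$ continuation games on one time line, breaking ties by index. Let $\sigma_i$ play Min in $\nu_i$ and Max in $\nu_{i+1}$, continuing arbitrarily after its race has ended. Every role in every game is then filled exactly once. Since $P$ is non-Zeno, only finitely many instructions occur in bounded time.

Both $\nu_i$ and $\nu_{i+1}$ are current when the $i$-th claim is made, so neither game has a choice before that time. The restriction of the joint play to these two games is therefore a play of the $i$-th race that follows $\sigma_i$.

Let $W_i$ be the rounded time of Min's win in $\nu_i$. Since every $\sigma_i$ wins, every $W_i$ is finite and $W_i\le W_{i+1}+e_i$. Summing around the cycle gives $\sum_ie_i\ge0$.

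Hence an integer solution $D$ exists. The claims about twins force $D$ to be constant on all nodes of a slot during one period of service. The remaining claims force $D(C_i)-D(R)$ to start at zero and to change exactly as counter $i$ does. They also force it to be zero on zero branches and positive on decrement branches. So the play follows the true computation of $M$, and $M$ halts.

The number of registers depends only on $P$. Translating the program into a theory over $H$ completes the reduction. ∎
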